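\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Res}{Res}

\title{Bayesian Quasi Monte Carlo: How Much Can Re-Weighting Achieve?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian cubature replaces the equal weights of a quasi Monte Carlo rule by optimal ones. It has been suggested that, under a prior of mixed smoothness $\alpha$, this step alone lifts ordinary low-discrepancy points from the rate $n^{-1}$ to the optimal rate $n^{-\alpha}$. This paper examines that suggestion in every dimension $d\ge2$. Re-weighting is shown to give order at least $(\alpha+1)/2$ for \emph{every}low-discrepancy point set, and no choice of weights does better on a lattice. The main results concern the unscrambled Sobol' sequence. Its order after re-weighting is $\alpha-o(\alpha)$, for every integration measure on the cube. Yet it is never optimal: for every $\alpha\ge2$ and every $n$, all weights leave an error of at least a constant times $n^{-\alpha+1/100}$. Each bound yields a corresponding bound on the rate of posterior contraction.
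\end{abstract}

\section{Introduction}

An expensive integrand has been evaluated at a standard quasi Monte Carlo (QMC) point set, and the analyst then comes to believe that it is smooth. This paper asks how much of that belief can be turned into accuracy without further evaluations.

\subsection{Background}

Briol et al.\ (2019) established two rates of posterior contraction for Bayesian cubature (BC). For Markov chain states, the Bayesian weights improve on the rate of the underlying sampler. For Bayesian QMC (BQMC), they obtained the rate $n^{-\alpha+\epsilon}$ in the Sobolev space $\mathcal S_\alpha$ of dominating mixed smoothness. There, however, the states form a digital net of order $\alpha$ (Dick, 2008), for which equal weights already attain that rate. As those authors pointed out, the kernel must then be chosen before the states, and the result is confined to the uniform distribution.

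The states in everyday use are first-order designs, chiefly Sobol' points and lattices, and little is known about the effect of re-weighting them. Oates and Girolami (2016) accelerated a rule of order $\beta$ by a factor $n^{-(\alpha-\beta)/d}$ in isotropic Sobolev spaces, using additional quasi-uniform states, and left the mixed spaces for future work. Kaarnioja et al.\ (2025) proved a doubled rate for re-weighted lattices when $d=1$ and treated $d\ge2$ numerically. For independent uniform states, the rate $n^{-\alpha+\epsilon}$ is a consequence of the least-squares theory of Krieg and Ullrich (2021). A recent survey of BC is Mahsereci and Karvonen (2026).

It is natural to expect QMC states to do at least as well as random ones. Following experiments with optimal weights by Oettershagen (2017), Griebel (2023) reported the rate $n^{-\alpha}$, up to logarithms, for optimally weighted QMC points. (That announcement does not specify the point sets.) We are not aware of a proof or disproof for lattices or for the Sobol' sequence.

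\subsection{Contributions}

Our first contribution is a general law. If the states support a rule of order $\beta$, then BC in $\mathcal S_\alpha$ has order at least $(\alpha+\beta)/2$, whatever the dimension. This exponent is exact for good lattices, with or without the tent transform.

Our second and main contribution is an analysis of the deterministic Sobol' sequence. Re-weighting recovers asymptotically \emph{all} of the smoothness, in any dimension and for any direction numbers. On the other hand, it always falls short of the optimal rate by a power of $n$. Thus the expectation above is false for both standard families. For $\alpha\ge2$, each gives polynomially slower contraction than independent sampling.

\subsection{Outline}

Sec.~\ref{sec:back} fixes the setting. Sec.~\ref{sec:methods} states and discusses the results, and Sec.~\ref{sec:conc} describes what remains open. Proofs are collected in Supplement~\ref{sec:proofs}.

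\section{Background}\label{sec:back}

\paragraph{Set-Up:} Let $\mathcal X=[0,1]^d$ with $d\ge2$. Write $\Pi[f]$ for the integral of $f$ against a distribution $\Pi$ on $\mathcal X$, which is uniform unless stated otherwise. For an integer $\alpha\ge0$, the space $\mathcal S_\alpha$ has norm
\[
\|f\|_\alpha^2=\sum_{\bm\gamma\in\{0,\dots,\alpha\}^d}\int_{\mathcal X}|\partial^{\bm\gamma}f|^2\,\mathrm d\bm x .
\]
No periodicity is assumed.

\paragraph{Notation:} Inequalities between vectors hold component-wise, $|\bm j|=\sum_i|j_i|$, and $\bm e_i$ is the $i$th unit vector. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the integrand.

\subsection{Bayesian Cubature}

Take a centred Gaussian process prior whose covariance reproduces a space $\mathcal H$ that is norm-equivalent to $\mathcal S_\alpha$, $\alpha\ge1$. Tensor products of Mat\'ern kernels are the usual example. Conditioning on the values of $f$ at a set $X$ of $n$ states gives a Gaussian posterior for the integral, with mean $\hat\Pi_{\rm BC}[f]$ and variance $V_n$. Define
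\[
E_\alpha(X)=\sup\{|\Pi[f]|:\ \|f\|_\alpha\le1,\ f|_X=0\}.
\]
This is the least worst-case error in $\mathcal S_\alpha$ of any rule that uses the states $X$. It cannot increase when states are added. The following standard facts reduce our problem to the study of $E_\alpha$ (cf.\ Briol et al., 2019, Sec.~2.3).

\begin{fact}\label{f1}
$cE_\alpha(X)\le V_n^{1/2}\le CE_\alpha(X)$, and $|\hat\Pi_{\rm BC}[f]-\Pi[f]|\le V_n^{1/2}\|f\|_{\mathcal H}$.
\end{fact}

\begin{fact}\label{f2}
If $f\in\mathcal H$, $\delta>0$ and $0<V_n\to0$, then the posterior mass outside $(\Pi[f]-\delta,\Pi[f]+\delta)$ is $\exp\{-(1+o(1))\delta^2/(2V_n)\}$.
\end{fact}

\subsection{Selection of States}\label{sec:states}

\paragraph{Lattices:} Let $\mathcal L\supset\mathbb Z^d$ be a lattice with $n$ points in $[0,1)^d$. A \emph{shifted lattice} is a set $(\mathcal L+\bm\Delta)\cap[0,1)^d$. The \emph{tent-transformed lattice} is obtained by applying $x\mapsto1-|2x-1|$ to each coordinate of $\mathcal L\cap[0,1)^d$.

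\paragraph{Sobol' sequences:} Let $\mathcal P_m$ be the polynomials over $\mathbb F_2$ of degree less than $m$, and identify the integer $\sum_lu_l2^l$ with $u=\sum_lu_lz^l$. Rational functions are expanded as Laurent series in $1/z$, and $\Res$ denotes the coefficient of $z^{-1}$.

Fix distinct irreducible polynomials $p_1=z$, $p_2=z+1$, $p_3,\dots,p_d$, of degrees $\kappa_i$, and for each $i$ a basis $y_{i,1},\dots,y_{i,\kappa_i}$ of $\mathcal P_{\kappa_i}$. The binary digits of the $i$th coordinate of the point $\bm x(u)$ come in \emph{blocks} of length $\kappa_i$, and block $r\ge1$ is
\[
\Res(u\,y_{i,1}/p_i^r),\ \dots,\ \Res(u\,y_{i,\kappa_i}/p_i^r).
\]
We call $X_n=\{\bm x(0),\dots,\bm x(n-1)\}$ the first $n$ \emph{Sobol' states}. This covers the sequence of Sobol' (1967) with any direction numbers, as well as Niederreiter's sequence in base two (Tezuka, 1995; Dick and Pillichshammer, 2010, Sec.~8.1).

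Block $r$ is an invertible linear function of the coefficient of $p_i^{r-1}$ in the base-$p_i$ expansion of $u$. Hence the first $r$ blocks determine, and are determined by, $u\bmod p_i^r$. The digits of $x_1(u)$ and $x_2(u)$ are the coefficients of $u(z)$ and $u(z+1)$.

\section{Methods}\label{sec:methods}

\subsection{Arbitrary States}

\begin{theorem}[Half of the unused smoothness is recovered]\label{t1}
Let $1\le\beta\le\alpha$ be integers. There is a constant $C$, depending only on $\alpha$ and $d$, such that every finite $X\subset\mathcal X$ satisfies
\[
E_\alpha(X)\le C\,E_\beta(X)^{(\alpha+\beta)/(2\beta)} .
\]
In particular $E_\alpha(X)\le C\,D^*(X)^{(\alpha+1)/2}$, where $D^*$ is the star discrepancy.
\end{theorem}

\noindent So any states with discrepancy $O(n^{-1+\epsilon})$ for every $\epsilon>0$ give BQMC the rate $n^{-(\alpha+1)/2+\epsilon}$. The proof applies the order-$\beta$ rule to $f^2$, a device used by Temlyakov (2019) to discretise norms.

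\subsection{Lattice States}

\begin{theorem}[Lattices recover no more]\label{t2}
Let $\alpha\ge1$. Every shifted lattice $X$ with $n$ points satisfies $E_\alpha(X)\ge c\,n^{-(\alpha+1)/2}$. Every tent-transformed lattice satisfies $E_\alpha(X)\ge c\,n^{-(\alpha+2)/2}$. Here $c$ depends only on $\alpha$.
\end{theorem}

\noindent For prime $n$ there are lattices with $D^*=O(n^{-1}\log^dn)$ (Niederreiter, 1992, Chap.~5), and tent-transformed lattices with $E_2=O(n^{-2+\epsilon})$ (Goda et al., 2019). Their exact orders under BC are therefore $(\alpha+1)/2$ and, for $\alpha\ge2$, $(\alpha+2)/2$. In particular Thm.~\ref{t1} is sharp for $\beta=1,2$.

The proof adapts the aliasing argument of Byrenheid et al.\ (2017) for approximation of periodic functions. Aliasing does not obstruct periodic integration, but a non-periodic multiplier makes it visible to the integral.

\subsection{Sobol' States}

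By Thm.~\ref{t2}, low discrepancy alone cannot explain an order above $(\alpha+1)/2$. The arithmetic of the Sobol' sequence provides more.

\begin{theorem}[Sobol' states recover almost all smoothness]\label{t3}
Fix a Sobol' sequence and $\epsilon\in(0,1)$. There is a number $A_\epsilon$, independent of $\alpha$, with the following property. For every $\alpha\ge1$ there is a constant $C$ such that, for all $n\ge1$ and all $f\in\mathcal S_\alpha$ that vanish on $X_n$,
\[
\sup_{\mathcal X}|f|\le C\,n^{-(1-\epsilon)\alpha+A_\epsilon}\|f\|_\alpha .
\]
Consequently $E_\alpha(X_n)\le C\,n^{-(1-\epsilon)\alpha+A_\epsilon}$ for \emph{every} distribution $\Pi$ on $\mathcal X$.
\end{theorem}

\noindent The order of BQMC is thus $\alpha-o(\alpha)$ as $\alpha\to\infty$, about twice that of any lattice. The states depend on neither the kernel nor $\Pi$. Taking $\Pi$ to be a point mass gives the same rate for Gaussian process interpolation in the uniform norm.

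The proof rests on two features of the sequence. First, it contains large exact Minkowski sums, so that local interpolation formulae can be convolved. Second, it contains quadrilaterals that narrowly fail to be parallelograms. These defects reveal derivatives of the integrand, which separate frequencies that would otherwise be aliased. A lattice has the first feature but not the second.

The defects can be polynomially small, and this has a real cost.

\begin{theorem}[Sobol' states are never optimal]\label{t4}
Let $\alpha\ge2$ and let $\Pi$ be uniform. For every Sobol' sequence and all $n\ge1$,
\[
E_\alpha(X_n)\ge c\,n^{-\alpha+1/100}.
\]
Along $n=2^{3\cdot2^r}$, $r\in\mathbb N$, the number $1/100$ can be replaced by $\max\{\frac1{12},\frac{\alpha-2}{3\alpha+6}\}$.
\end{theorem}

\noindent The obstruction comes from the gaps in Pascal's triangle modulo two. The same triangle underlies the proof by Goda (2024) that the two-dimensional Sobol' sequence is not quasi-uniform.

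\subsection{Summary}

Table~\ref{tab} collects the bounds. By Fact~\ref{f2}, an upper or lower bound of order $n^{-a}$ gives a bound $\exp(-C_\delta n^{2a})$, in the same direction, on the posterior mass at distance $\delta$ or more from the true integral.

\begin{table}[h]
\centering
\begin{tabular}{|lcc|}\hline
States & Upper bound & Lower bound\\ \hline\hline
Good lattice & $n^{-(\alpha+1)/2+\epsilon}$ & $n^{-(\alpha+1)/2}$\\
Good tent-transformed lattice & $n^{-(\alpha+2)/2+\epsilon}$ & $n^{-(\alpha+2)/2}$\\
Sobol' & $\min\{n^{-(\alpha+1)/2+\epsilon},\,n^{-(1-\epsilon)\alpha+A_\epsilon}\}$ & $n^{-\alpha+1/100}$\\ \hline
\end{tabular}
\caption{Posterior standard deviation of BQMC in $\mathcal S_\alpha$, up to constants, for $\alpha\ge2$ and $d\ge2$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}

Re-weighting alone turns ordinary QMC states into a higher-order method. How high the order is depends on the arithmetic of the states, and not only on their discrepancy.

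\paragraph{Methodology:} A smooth kernel can be chosen after the integrand has been evaluated at QMC states, with a guaranteed gain in rate. If the smoothness is known in advance, a higher-order net is asymptotically better than either family studied here.

\paragraph{Theory:} The exact exponent for Sobol' states is not determined. Thm.~\ref{t3} is proved by compactness and gives no value for $A_\epsilon$, so for small $\alpha$ the usable bound is Thm.~\ref{t1}. We do not know whether the loss in the exponent stays bounded as $\alpha\to\infty$. Our constants depend on $d$, and frequentist coverage is not addressed.

\newpage
\appendix
\section*{Supplement}
\section{Proof of Theoretical Results}\label{sec:proofs}

We use the extension operator of Seeley (1964), applied in each variable in turn. It takes $f$ to a compactly supported function $F$ on $\mathbb R^d$ and does not depend on the smoothness of $f$. For $p\in\{2,\infty\}$ and each $\bm\gamma$ it satisfies
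\begin{equation}\label{ext}
\|\partial^{\bm\gamma}F\|_{L_p(\mathbb R^d)}\le C_{\bm\gamma}\max_{\bm\gamma'\le\bm\gamma}\|\partial^{\bm\gamma'}f\|_{L_p(\mathcal X)} .
\end{equation}

\subsection{Arbitrary States and Lattices}

\begin{proof}[Proof of Facts \ref{f1} and \ref{f2}]
The error functional of BC is represented in $\mathcal H$ by the orthogonal projection of the kernel mean onto $\{f:f|_X=0\}$, and $V_n$ is the squared norm of that projection. This gives Fact~\ref{f1}. The mass in Fact~\ref{f2} then lies between $\bar\Phi(\delta V_n^{-1/2}+\|f\|_{\mathcal H})$ and $2\bar\Phi(\delta V_n^{-1/2}-\|f\|_{\mathcal H})$, where $\bar\Phi$ is the standard Gaussian tail.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t1}]
First, $\|f^2\|_\beta\le C\|f\|_\beta^2$. Indeed, consider a term $\partial^{\bm a}f\,\partial^{\bm b}f$ from Leibniz' rule and let $I=\{i:a_i<\beta\}$, so that $b_i<\beta$ for $i\notin I$. Its squared $L_2$ norm is at most
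\[
\int\sup_{\bm x_I}|\partial^{\bm a}f|^2\,\mathrm d\bm x_{I^c}\int\sup_{\bm x_{I^c}}|\partial^{\bm b}f|^2\,\mathrm d\bm x_I\le C\|f\|_\beta^4,
\]
by the univariate Sobolev embedding. Second, $\|f\|_\beta\le C\|f\|_0^{1-\beta/\alpha}\|f\|_\alpha^{\beta/\alpha}$, by Eqn.~\ref{ext} and H\"older's inequality for the Fourier transform of $F$.

Let $f|_X=0$ and write $E=E_\beta(X)$. Since $f^2$ also vanishes on $X$, we have $\|f\|_0^2=\Pi[f^2]\le CE\|f\|_\beta^2$. Substituting this into the interpolation inequality and rearranging gives $\|f\|_\beta\le CE^{(\alpha-\beta)/(2\beta)}\|f\|_\alpha$. Now use $|\Pi[f]|\le E\|f\|_\beta$. The last assertion follows because $E_1(X)\le CD^*(X)$, by the Koksma--Hlawka inequality.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t2}]
The dual of $\mathcal L$ has index $n$ in $\mathbb Z^d$. By the pigeonhole principle it contains a non-zero vector $\bm h=(h_1,h_2,0,\dots,0)$ with $|h_1|,|h_2|\le\sqrt n$. By symmetry assume $|h_1|\ge|h_2|$. The function
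\[
f(\bm x)=(x_1-\tfrac12)\{\sin(2\pi h_1x_1)-\sin(2\pi(\bm h\cdot\bm\Delta-h_2x_2))\}
\]
vanishes on the shifted lattice. It has $|\Pi[f]|=1/(2\pi|h_1|)$ and $\|f\|_\alpha\le C|h_1|^\alpha$. Similarly,
\[
f(\bm x)=(x_1^2-\tfrac13)\{\cos(\pi h_1x_1)-\cos(\pi h_2x_2)\}
\]
vanishes on the tent-transformed lattice. It has $|\Pi[f]|=2/(\pi h_1)^2$ and $\|f\|_\alpha\le C|h_1|^\alpha$.
\end{proof}

\subsection{The Upper Bound for Sobol' States}

Put $n=2^m$ and $\kappa=\prod_i\kappa_i$. Let $v_{i,l}\in\{0,1\}$ be the $l$th binary digit of $x_i(v)$, which is $\mathbb F_2$-linear in $v$. Given a \emph{base index} $u\in\mathcal P_m$, define the displacement and the \emph{defect} by
\[
\bm\delta(v)=\bm x(u+v)-\bm x(u),\qquad
\bm\tau(v,v')=\bm\delta(v+v')-\bm\delta(v)-\bm\delta(v').
\]
Working digit by digit gives
\begin{equation}\label{defect}
\tau_i(v,v')=\sum_l\pm\,2^{1-l}\,v_{i,l}\,v'_{i,l},
\end{equation}
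where the sum is finite and each sign depends only on $u_{i,l}$. So displacements add when $v$ and $v'$ have no non-zero digit in common. The first lemma supplies many such polynomials.

\begin{lemma}[Channels]\label{channels}
For every $P\in\mathbb N$ there are a power of two $q$, non-zero polynomials $\rho_1,\dots,\rho_P$ and $q$-periodic sets $\Sigma_{i,t}\subsetneq\mathbb Z$ with the following properties. For each $i$, the sets $\Sigma_{i,1},\dots,\Sigma_{i,P}$ are disjoint. For every polynomial $w$, block $r$ of $x_i(\rho_tw^q)$ is zero unless $r\in\Sigma_{i,t}$.
\end{lemma}

\begin{proof}
For a power of two $q$, let $\mathcal C_q(\sum_lh_lz^l)=\sum_lh_{ql+q-1}z^l$. This is the Cartier operator, familiar from the theory of automatic sequences (Allouche and Shallit, 2003). It satisfies
\begin{equation}\label{cartier}
\mathcal C_q(h\lambda^q)=\mathcal C_q(h)\lambda,\qquad \Res\mathcal C_q(h)=\Res h,\qquad \mathcal C_{2q}=\mathcal C_2\mathcal C_q,
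\end{equation}
and it annihilates polynomials of degree less than $q-1$.

Let $\Sigma_i(\rho,q)$ be the set of $r\in\mathbb Z$ such that $\mathcal C_q(\rho\,y\,p_i^{-r})\ne0$ for some $y\in\{y_{i,1},\dots,y_{i,\kappa_i}\}$. By Eqn.~\ref{cartier}, this set is $q$-periodic and can only shrink when $q$ is doubled. It also contains the index of every non-zero block of $x_i(\rho w^q)$.

For fixed $\rho$, its density tends to zero as $q\to\infty$. To see this, let $q=2^s$ and $-r\equiv\sum_{l<s}b_l2^l\pmod q$ with $b_l\in\{0,1\}$. Put $h_0=\rho y$ and $h_{l+1}=\mathcal C_2(h_lp_i^{b_l})$. Then $\mathcal C_q(\rho yp_i^{-r})$ is $h_s$ times a power of $p_i$. Each $h_l$ is a polynomial of degree at most $H=\deg\rho+\kappa_i$, and $\mathcal C_2$ strictly lowers degrees. Hence $h_s=0$ whenever $(b_l)$ contains $H+1$ consecutive zeros. The proportion of such strings tends to one.

Suppose that $\rho_1,\dots,\rho_{t-1}$ have been found. Enlarge $q$ until the number $N_i$ of residue classes in $\bigcup_{t'<t}\Sigma_i(\rho_{t'},q)$ satisfies $\sum_i\kappa_iN_i<q$. We seek $\rho_t=\sum_{l<q}z^lc_l^q$ with $c_l\in\mathbb F_2[z]$. The set $\Sigma_i(\rho_t,q)$ avoids these classes provided that
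\[
\sum_{l<q}c_l\,\mathcal C_q(z^l\,y\,p_i^{-r})=0
\]
for each $i$, each basis element $y$ and one $r$ from each class. These are fewer than $q$ homogeneous linear equations over $\mathbb F_2(z)$, so they have a non-zero polynomial solution. This gives $\rho_t\neq0$. After $P$ steps, enlarge $q$ once more so that all the sets are proper.
\end{proof}

We call the additive group $\mathcal V_t=\{\rho_tw^q:w\in\mathbb F_2[z]\}\cap\mathcal P_m$ a \emph{channel}.

Let $T_{\bm h}F=F(\cdot+\bm h)$. A \emph{stencil} is a finite sum $\mu=\sum c_{\bm h}T_{\bm h}$, and $\|\mu\|=\sum|c_{\bm h}|$. It is \emph{carried} by a set $I$ of channels if each of its vectors $\bm h$ equals $\bm\delta(v)$ for some $v\in\sum_{t\in I}\mathcal V_t$. In that case $(\mu F)(\bm x(u))$ involves only values of $F$ on $X_n$. By Eqn.~\ref{defect} and Lemma~\ref{channels}, \emph{a product of stencils carried by disjoint sets of channels is carried by their union}.

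Stencils will be built by the norming set argument of scattered data approximation (Jetter et al., 1999). Polynomials on $\mathbb R^d$ are normed by their largest coefficient in absolute value.

\begin{lemma}[Polynomial reproduction]\label{norming}
Let $B_1,\dots,B_D$ be $d$-tuples of vectors in $[-1,1]^d$ with $|\det B_t|\ge\theta$, where $0<\theta\le1$. Let $Z$ be the Minkowski sum of the sets $B_t\cup\{\bm0\}$. Every linear functional $\ell$ on the real polynomials of total degree at most $D$ is a combination of evaluations on $Z$, with weights of absolute sum at most $C\theta^{-D}\|\ell\|$. Here $C$ depends only on $d$ and $D$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem it suffices to prove $\|G\|\le C\theta^{-D}\max_Z|G|$ for such polynomials $G$. We use induction on $D$, the case $D=0$ being trivial. For $\bm b\in B_D$, the polynomial $(T_{\bm b}-1)G$ has degree at most $D-1$ and is bounded by $2\max_Z|G|$ on the sum of the first $D-1$ sets. Its norm is therefore at most $C\theta^{1-D}\max_Z|G|$. The same bound holds for
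\[
\bm b\cdot\nabla G=\sum_{l=1}^D(-1)^{l-1}l^{-1}(T_{\bm b}-1)^lG.
\]
Cramer's rule now bounds $\nabla G$, and $G(\bm 0)$ is bounded because $\bm0\in Z$.
\end{proof}

A \emph{shape} is a vector $\bm\sigma>\bm0$ with $|\bm\sigma|=1$. Given $\eta>0$, let $\|\cdot\|_{\bm\sigma}$ be the operator norm on the space of bounded functions on $\mathbb R^d$ with Fourier support in $\prod_i[-n^{\sigma_i-\eta},n^{\sigma_i-\eta}]$, equipped with the uniform norm. It is submultiplicative, and $\|\mu\|_{\bm\sigma}\le\|\mu\|$. Bernstein's inequality gives $\|\partial_i\|_{\bm\sigma}\le n^{\sigma_i-\eta}$.

The next lemma is the core of the argument. In part (b), one stencil differentiates on two different frequency boxes at once, at a cost whose exponent does not depend on the accuracy.

\begin{lemma}[Stencils]\label{stencils}
Fix shapes $\bm\sigma,\bm\sigma'$, numbers $\eta,C_0>0$ and $D\in\mathbb N$. There is $P=P(d,D)$ such that any fixed set of $P$ channels carries the following stencils, for all large $m$ and every base index $u\in\mathcal P_m$.
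\begin{enumerate}
\item[(a)] For each multi-index $|\bm\beta|\le D$ and each $\bm h$ with $|h_i|\le C_0n^{-\sigma_i}$ for all $i$, a stencil $\mu$ with
\[
\|\mu\|\le Cn^{\bm\beta\cdot\bm\sigma},\qquad\|\mu-T_{\bm h}\partial^{\bm\beta}\|_{\bm\sigma}\le Cn^{\bm\beta\cdot\bm\sigma-\eta D}.
\]
For this part, $D$ channels suffice.
\item[(b)] For each $i$, a stencil $\nu$ with
\[
\|\nu\|\le Cn^{d+1},\qquad\|\nu-\partial_i\|_{\bm\sigma}+\|\nu-\partial_i\|_{\bm\sigma'}\le Cn^{d+1-\eta D}.
\]
\end{enumerate}
The constant $C$ does not depend on $m$, $u$ or $\bm h$.
\end{lemma}

\begin{proof}
We will use polynomials $\rho\psi^q$, where $\rho$ generates one of the channels and $\psi$ ranges over a finite set, specified below, that does not depend on $m$. Let $Q\ge q$ be a power of two exceeding $1+\deg(\rho\psi^q)$ for all of these.

Put $M=\lfloor m/(Q\kappa)\rfloor-1$. Choose integers $M_i=\sigma_iM+O(1)$ with sum $M$, and set $w=\prod_ip_i^{\kappa M_i/\kappa_i}$. Define $w'$ in the same way from $\bm\sigma'$. Both have degree $\kappa M$. The polynomial $v=\rho\psi^qw^Q$ has degree less than $m$ and so lies in the channel. The first $J_i:=Q\kappa M_i=\sigma_im+O(1)$ digits of $x_i(v)$ vanish, whence $|\delta_i(v)|\le2^{-J_i}$.

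\medskip\noindent\emph{Part (a).} Fix $i$ and take $\psi=\prod_{k\ne i}p_k^S$ for a constant $S$. Then $|\delta_k(v)|\le2^{-J_k-S}$ for $k\ne i$.

In coordinate $i$, the first non-zero block of $v$ has index $J_i/\kappa_i+1+\operatorname{ord}_{p_i}\rho$. By Lemma~\ref{channels} one of the next $q$ blocks, say block $r$, is zero. The blocks before $r$ contribute a non-zero multiple of $2^{-(r-1)\kappa_i}$ to $\delta_i(v)$, and those after $r$ contribute at most $2^{-r\kappa_i}$. Hence $|\delta_i(v)|\ge c2^{-J_i}$, with $c$ independent of $S$ and $Q$.

Take $S$ large and use the coordinates $2^{J_i}x_i$. Each channel then gives $d$ displacements in $[-1,1]^d$ whose determinant is bounded away from zero. Apply Lemma~\ref{norming}, with one such tuple from each of $D$ channels, to the functional $G\mapsto\partial^{\bm\beta}G(\bm h)$. In these coordinates it has norm $O(n^{\bm\beta\cdot\bm\sigma})$, and derivatives of order $D+1$ have $\|\cdot\|_{\bm\sigma}$-norm $O(n^{-\eta(D+1)})$. Taylor's theorem gives (a).

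\medskip\noindent\emph{Part (b), Step 1: the defects of one channel span $\mathbb R^d$.} Let $q_0$ be a power of two with $qq_0>\deg\rho+3q\kappa+1$, and require $Q\ge qq_0$. For $\psi,\psi'\in\mathcal P_{q_0\kappa}$ put $v=\rho\psi^qw^Q$ and $v'=\rho\psi'^qw'^Q$. By Eqn.~\ref{defect}, their defect satisfies
\begin{equation}\label{tausize}
|\tau_i|\le C\min(n^{-\sigma_i},n^{-\sigma'_i}),\qquad\bm\tau\in2^{-m-\kappa}\mathbb Z^d.
\end{equation}
Each digit $v_{k,l}$ is an $\mathbb F_2$-linear functional of $\psi$.

Fix $i$ and put $r_0=1+\operatorname{ord}_{p_i}\rho$. Choose a basis element $y$ of coordinate $i$ with $\Res(\rho y/p_i^{r_0})=1$, and define
\[
\ell(\psi)=\Res(\rho\psi^qy/p_i^{r_0}).
\]
This functional is non-zero and depends only on $\psi\bmod p_i$. We make two observations.

First, there is a position $l$ with $v_{i,l}=\ell(\psi)$ and $v'_{i,l}=\ell(\psi')$ for all $\psi,\psi'$. It is the digit belonging to $y$ in block $r_0+Q\kappa M/\kappa_i$. Indeed $(w/p_i^{\kappa M/\kappa_i})^Q=1+O(z^{-Q})$, and likewise for $w'$. By the choice of $Q$, the remainder does not affect the residue.

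Second, no digit $v_{k,l}$ with $k\ne i$ equals $\ell$ as a functional. Such a digit has the form $\Res(\rho\psi^qw^Qy'/p_k^r)$. Choose $0\le a<q_0$ and $0\le a_0<q$ with $qa-r\equiv a_0\pmod{qq_0}$. For $\psi=p_k^a\psi_1$ with $\psi_1\in\mathcal P_{\kappa_i}$, the digit equals
\[
\Res(\rho\,\psi_1^q\,y'\,p_k^{a_0}\,\lambda^{qq_0})
\]
for some rational function $\lambda$. The polynomial that multiplies $\lambda^{qq_0}$ has degree less than $qq_0-1$, so the digit is zero by Eqn.~\ref{cartier}. These $\psi$ represent all residues modulo $p_i$, so $\ell$ does not vanish on all of them.

For any linear functional $\tilde\ell$, regarded as $\{0,1\}$-valued, the mean of $(-1)^{\ell(\psi)}\tilde\ell(\psi)$ over $\psi$ is $-\frac12$ if $\tilde\ell=\ell$ and zero otherwise. Now average $(-1)^{\ell(\psi)+\ell(\psi')}\bm\tau(v,v')$ over $\psi$ and $\psi'$, using Eqn.~\ref{defect}. By the second observation, all coordinates $k\ne i$ vanish. By the first, coordinate $i$ is a non-empty finite signed sum of distinct powers of two, so it is non-zero. Thus every $\bm e_i$ lies in the span of the defects.

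\medskip\noindent\emph{Step 2: translation by a defect.} Write $\bm\delta=\bm\delta(v)$, $\bm\delta'=\bm\delta(v')$ and $\bm\tau=\bm\tau(v,v')$. By (a) and Eqn.~\ref{tausize}, two further disjoint sets of $D$ channels carry stencils $\mu,\mu'$ of bounded norm with
\[
\|\mu-T_{-\bm\tau-\bm\delta}\|_{\bm\sigma}+\|\mu'-T_{-\bm\tau-\bm\delta'}\|_{\bm\sigma'}\le Cn^{-\eta D}.
\]
The stencil $N_{\bm\tau}=T_{\bm\delta}\mu+T_{\bm\delta'}\mu'-T_{\bm\delta(v+v')}\mu\mu'$ has bounded norm and is carried by these $2D+1$ channels. Expanding the product shows that
\[
T_{-\bm\tau}-N_{\bm\tau}=T_{\bm\tau}\,(T_{-\bm\tau}-T_{\bm\delta}\mu)\,(T_{-\bm\tau}-T_{\bm\delta'}\mu').
\]
Hence $T_{-\bm\tau}-N_{\bm\tau}$ is $O(n^{-\eta D})$ in \emph{both} $\|\cdot\|_{\bm\sigma}$ and $\|\cdot\|_{\bm\sigma'}$.

\medskip\noindent\emph{Step 3: from translations to a derivative.} Let $H=(d+1)D^2$ and set aside $dH$ channels. Repeat the following $H$ times. Among the Step 1 defects of the remaining channels, select a $d$-tuple with largest absolute determinant, and discard the channels that it uses. By Step 1 and Eqn.~\ref{tausize}, the absolute determinants form a non-increasing sequence in $[cn^{-d},C]$.

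Divide the sequence into $(d+1)D$ runs of length $D$. For large $n$, some run $B_1,\dots,B_D$ has $|\det B_D|\ge n^{-1/D}|\det B_1|$. By maximality of $B_1$ and Cramer's rule, the tuples $B_1^{-1}B_t$ lie in $[-1,1]^d$. They therefore satisfy Lemma~\ref{norming} with $\theta=n^{-1/D}$.

Apply that lemma in the coordinates $-B_1^{-1}\bm x$, to the functional $\partial/\partial x_i$ at the origin. Its norm is $O(\|B_1^{-1}\|)=O(n^d)$. We obtain a combination of products $T_{-\bm\tau_1}\cdots T_{-\bm\tau_D}$, with $\bm\tau_t\in B_t\cup\{\bm0\}$, whose weights have absolute sum $O(n^{d+1})$. By Eqn.~\ref{tausize}, differentiation along a column of $B_1$ is $O(n^{-\eta})$ in both norms. So by Taylor's theorem the combination differs from $\partial_i$ by $O(n^{d+1-\eta D})$ in both norms.

Finally replace each $T_{-\bm\tau_t}$ by $N_{\bm\tau_t}$, with $N_{\bm0}=1$, using $2D$ fresh channels for each $t$. The result is the required stencil $\nu$, and $P=dH+2D^2$ channels suffice.
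\end{proof}

\begin{proof}[Proof of Thm.~\ref{t3}]
Since the states are nested, it suffices to treat $n=2^m$. Suppose that the theorem fails for some $\epsilon$.

\medskip\noindent\emph{Step 1: a sequence of counterexamples.} Decompose the extension of $f$ as $F=\sum_{\bm j\in\mathbb N_0^d}F_{\bm j}$, using a tensor product Littlewood--Paley partition of unity. On the Fourier support of $F_{\bm j}$, the $i$th frequency has modulus at most $2^{j_i}$, and at least $2^{j_i-2}$ if $j_i\ge1$. Put $a_{\bm j}=\|F_{\bm j}\|_\infty$. The usual Bernstein inequalities, Cauchy--Schwarz and Eqn.~\ref{ext} give
\begin{gather}
\|\partial^{\bm\gamma}F_{\bm j}\|_\infty\le2^{\bm\gamma\cdot\bm j}a_{\bm j}\le C_{\bm\gamma}\max_{\bm\gamma'\le\bm\gamma}\sup_{\mathcal X}|\partial^{\bm\gamma'}f|\qquad(\max_i\gamma_i<\alpha),\label{lp1}\\
a_{\bm j}\le K_\alpha2^{-(\alpha-1/2)|\bm j|}\|f\|_\alpha.\label{lp2}
\end{gather}
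Here $C_{\bm\gamma}$ does not depend on $\alpha$.

For each $A\in\mathbb N$, the asserted bound with $A$ in place of $A_\epsilon$ fails for some $\alpha$, whatever the constant. By the Sobolev embedding, $\alpha>A$ and the failure occurs for arbitrarily large $m$. So we can choose $m\ge A$ and $f$ with
\[
f|_{X_n}=0,\qquad\sup_{\mathcal X}|f|=1,\qquad K_\alpha\|f\|_\alpha\le n^{(1-\epsilon)\alpha-A}.
\]
All limits below are taken along this sequence as $A\to\infty$. A quantity is \emph{negligible} if it is $O(n^{-N})$ for every fixed $N$.

By Eqn.~\ref{lp1}, the $a_{\bm j}$ are uniformly bounded. If $|\bm j|\ge(1-\epsilon)m$ and $A\ge R+1$, then Eqn.~\ref{lp2} gives $2^{R|\bm j|}a_{\bm j}\le2^{-|\bm j|/2}n^{R+1-A}$. The sum of these terms is therefore negligible for each fixed $R\geq0$.

\medskip\noindent\emph{Step 2: the limiting spectrum.} Let $\mathcal G\subset\mathbb R^d\times(-\infty,0]$ be the closed set of all subsequential limits of points $(\bm j/m,\log_na_{\bm j})$ with $|\bm j|<(1-\epsilon)m$ and $a_{\bm j}>0$. There are at most $m^d$ such indices and $\sum_{\bm j}a_{\bm j}\ge1$. So $\mathcal G$ contains a point with last coordinate zero.

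Let $\Omega$ be the closure of the projection of $\mathcal G$ onto $\mathbb R^d$. It is a non-empty compact subset of $\{\bm s\ge\bm0:|\bm s|\le1-\epsilon\}$. For every open $U\supset\Omega$ and every $R$,
\begin{equation}\label{negl}
\sum_{\bm j/m\notin U}2^{R|\bm j|}a_{\bm j}\quad\text{is negligible.}
\end{equation}
Otherwise $\mathcal G$ would contain a point that projects outside $U$.

For $\bm\gamma\in\mathbb N_0^d$ define
\[
\phi(\bm\gamma)=\max_{(\bm s,t)\in\mathcal G}(\bm\gamma\cdot\bm s+t)=\limsup\,\log_n\max_{\bm j}2^{\bm\gamma\cdot\bm j}a_{\bm j}.
\]
This function is non-negative and non-decreasing. Summing over $\bm j$ gives
\begin{equation}\label{upper}
\|\partial^{\bm\gamma}F\|_\infty\le n^{\phi(\bm\gamma)+o(1)}.
\end{equation}

\medskip\noindent\emph{Step 3: an exposed point and a cover.} The support function of $\Omega$ is convex, so it is differentiable at some $\bm\omega>\bm0$. Then $\bm\omega\cdot\bm s$ has a unique maximiser $\bm s^*$ in $\Omega$. Let $I=\{i:s_i^*>0\}$. Reset $\omega_i$ to zero for $i\notin I$; the point $\bm s^*$ remains the unique maximiser.

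Choose a shape $\bm\sigma^0>\bm s^*$. Every other $\bm s\in\Omega$ has $s_i<s_i^*$ for some $i\in I$. Since $|\bm s|<1$ and $d\ge2$, there is a shape $\bm\sigma>\bm s$ with $\sigma_i<s_i^*$. By compactness there are $L\ge0$, shapes $\bm\sigma^1,\dots,\bm\sigma^L$, indices $i_1,\dots,i_L\in I$ and $\eta>0$ such that $\sigma^k_{i_k}<s^*_{i_k}$ for $1\le k\le L$, and
\[
\Omega\subset U:=\bigcup_{k=0}^L\{\bm s:\ s_i<\sigma_i^k-\eta\text{ for all }i\}.
\]

Let $\bm\gamma=\lfloor R\bm\omega\rfloor$ and let $\bm\beta\in\mathbb Z^d$ be fixed and supported on $I$. Suppose that $(\bm s,t)$ attains $\phi(\bm\gamma+\bm\beta)$. Since $t\le0$, we have $\bm\omega\cdot\bm s\ge\bm\omega\cdot\bm s'+t'/R-O(1/R)$ for each fixed $(\bm s',t')\in\mathcal G$. Thus $\bm s\to\bm s^*$ as $R\to\infty$. The difference $\phi(\bm\gamma+\bm\beta)-\phi(\bm\gamma)$ lies between the values of $\bm\beta\cdot\bm s$ at maximisers for $\bm\gamma$ and for $\bm\gamma+\bm\beta$. So it tends to $\bm\beta\cdot\bm s^*$.

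We can therefore fix $R$ so large that $\bm\gamma^0:=\bm\gamma-\sum_{k=1}^L\bm e_{i_k}\ge\bm0$ and
\begin{align}
\phi(\bm\gamma-\bm e_i)&<\phi(\bm\gamma)&&(i\in I),\label{slope1}\\
\phi\Big(\bm\gamma-\sum_{k\in S}\bm e_{i_k}\Big)+\sum_{k\in S}\sigma^k_{i_k}&<\phi(\bm\gamma)&&(\emptyset\ne S\subset\{1,\dots,L\}).\label{slope2}
\end{align}
By Eqns.~\ref{upper} and \ref{slope1}, the terms with $\bm\gamma'\ne\bm\gamma$ on the right of Eqn.~\ref{lp1} are smaller than $n^{\phi(\bm\gamma)}$ by a power of $n$. Hence, along a subsequence, there are points $\bm x^*\in\mathcal X$ with
\begin{equation}\label{large}
|\partial^{\bm\gamma}F(\bm x^*)|=n^{\phi(\bm\gamma)+o(1)}.
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.} By the Chinese remainder theorem there is $u\in\mathcal P_m$ such that $\bm h=\bm x^*-\bm x(u)$ satisfies $|h_i|\le2^\kappa n^{-\sigma_i^0}$ for all $i$. Put $b=|\bm\gamma|+(d+1)L$, and only now fix $D>|\bm\gamma|$ with $\eta D\ge b+2$.

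Use Lemma~\ref{channels} to obtain $L+1$ disjoint sets of $P(d,D)$ channels. By Lemma~\ref{stencils}, the first set carries a stencil $\mu_0$ that approximates $T_{\bm h}\partial^{\bm\gamma^0}$ for the shape $\bm\sigma^0$. For $k=1,\dots,L$, a further set carries two approximations to $\partial_{i_k}$. One is $\mu_k$, from part (a), for the shape $\bm\sigma^k$. The other is $\nu_k$, from part (b), for the shapes $\bm\sigma^0$ and $\bm\sigma^k$. Define
\[
\Theta=\mu_0\prod_{k=1}^L(\nu_k-\mu_k),\qquad\Theta'=T_{\bm h}\partial^{\bm\gamma^0}\prod_{k=1}^L(\partial_{i_k}-\mu_k).
\]
The stencil $\Theta$ is carried by channels, so $(\Theta F)(\bm x(u))=0$.

We claim that $\|\Theta-\Theta'\|_{\bm\sigma^k}\le Cn^{b-\eta D}\le Cn^{-2}$ for $0\le k\le L$. For $k=0$, replace the factors one at a time. For $k\ge1$, each of $\Theta$ and $\Theta'$ is itself that small, because of its $k$th factor.

Apply this bound to the at most $m^d$ pieces $F_{\bm j}$ with $\bm j/m\in U$. Every other piece satisfies $\|\Theta F_{\bm j}\|_\infty+\|\Theta'F_{\bm j}\|_\infty\le Cn^b2^{|\bm\gamma||\bm j|}a_{\bm j}$, and the sum of these is negligible by Eqn.~\ref{negl}. Therefore $(\Theta'F)(\bm x(u))=O(n^{-1})$.

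Expand the product in $\Theta'$ and use $\|\mu_k\|\le Cn^{\sigma^k_{i_k}}$ to obtain
\[
|\partial^{\bm\gamma}F(\bm x^*)|\le Cn^{-1}+C\sum_{S\ne\emptyset}n^{\sum_{k\in S}\sigma^k_{i_k}}\big\|\partial^{\bm\gamma-\sum_{k\in S}\bm e_{i_k}}F\big\|_\infty .
\]
By Eqns.~\ref{upper} and \ref{slope2}, and because $\phi(\bm\gamma)\ge0$, the right side is smaller than $n^{\phi(\bm\gamma)}$ by a power of $n$. This contradicts Eqn.~\ref{large}.
\end{proof}

\subsection{The Lower Bound for Sobol' States}

We construct two smooth functions, adapted to rectangles of different shapes, that almost agree on the states but have different integrals. They depend only on $(x_1,x_2)$.

\begin{lemma}[Two tilings]\label{fool}
Let $\alpha\ge2$. Let $g$ and $B$ be powers of two, let $b$ be an odd multiple of $g$, and let $a,T$ be integers such that
\[
m=a+b+g,\qquad b+g\le B\le a,\qquad a-B+T\le b,\qquad b+T\le a,\qquad T\ge2g.
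\]
If $g$ is sufficiently large, then $E_\alpha(X_{2^m})\ge c\,2^{-\alpha m+\min(T,\alpha g)-g}$, where $c$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Take smooth $\varphi,\lambda$ with compact support in $(0,1)$ such that $\int\varphi=1$, $\int\lambda=0$ and $\lambda(\frac12)=-2$. Extend them periodically and put
\[
\Lambda(\bm x)=\lambda(2^ax_1)\varphi(2^bx_2),\qquad\Lambda'(\bm x)=\varphi(2^bx_1)\varphi(2^ax_2).
\]
We also regard these as functions of $u\in\mathcal P_m$, through $\bm x(u)$. The states in the dyadic rectangles of size $2^{-a}\times2^{-b}$, respectively $2^{-b}\times2^{-a}$, are indexed by the cosets of
\[
W=z^a(z+1)^b\,\mathcal P_g,\qquad\text{respectively}\qquad W'=z^b(z+1)^a\,\mathcal P_g .
\]
Each rectangle contains exactly one coset.

\medskip\noindent\emph{Near invariance.} Up to $O(2^{-T})$, the value $\Lambda(u)$ is determined by two windows of coefficients: those of $u(z)$ with exponents in $[a,a+T)$, and those of $u(z+1)$ with exponents in $[b,b+T)$.

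Every $v\in W'$ is zero in both windows. For the first, write $(z+1)^a=(z^B+1)(z+1)^{a-B}$. This shows that each exponent of $v$ is either at most $b+a-B+g-1<a$ or at least $b+B\ge a+T$. For the second, $v(z+1)$ is divisible by $z^a$, and $a\ge b+T$.

Thus $\Lambda$ is constant up to $O(2^{-T})$ on cosets of $W'$. The substitution $z\mapsto z+1$ swaps the two coordinates and the two subspaces. So the same argument shows that $\Lambda'$ is constant up to $O(2^{-T})$ on cosets of $W$.

\medskip\noindent\emph{A common character.} Let $\chi(u)=(-1)^{u_a+u_{a+g}}$, where $u_l$ is the coefficient of $z^l$. It equals one on $W'$, because $g<T$. Since $b/g$ is odd, $(z+1)^b\equiv1+z^g\pmod{z^{2g}}$. Hence $v_a=v_{a+g}$ for $v\in W$, and $\chi$ equals one on $W$ too.

The two windows can jointly take any values. To see this, fix the second using a polynomial of degree less than $b+T$. Then adjust the first by adding multiples of $(z+1)^{b+T}$ of degrees $a+T-1,\dots,a$ in turn. These degrees lie in $[b+T,m)$, since $T\le b$. By linearity the windows are jointly uniform when $u$ is uniform on $\mathcal P_m$.

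With $r_l(t)=(-1)^{\lfloor2^{l+1}t\rfloor}$, it follows that
\begin{equation}\label{corr}
2^{-m}\sum_u\chi(u)\Lambda(u)=\int_0^1\lambda\,r_0\,r_g\,\mathrm dt+O(2^{-T})=2^{-g}+O(2^{-2g}).
\end{equation}
For the last step, note that $\int_J\lambda r_g=-2^{-g-2}\int_J\lambda'+O(2^{-3g})$ on each dyadic interval $J$ of length $2^{-g}$, and that $\int_0^1\lambda'r_0=2\lambda(\frac12)=-4$.

\medskip\noindent\emph{The fooling function.} On each $2^{-a}\times2^{-b}$ rectangle, let $f_1$ be $\Lambda$ times the mean of $\chi\Lambda'$ over the states in that rectangle. On each $2^{-b}\times2^{-a}$ rectangle, let $f_2$ be $\Lambda'$ times the mean of $\chi\Lambda$ over the states in that rectangle.

Each function vanishes near the edges of its rectangles, so both are smooth, and $\|f_1\|_\alpha+\|f_2\|_\alpha\le C2^{\alpha(m-g)}$. At every state, both equal $\chi\Lambda\Lambda'+O(2^{-T})$. However, $\Pi[f_1]=0$, whereas $\Pi[f_2]$ is the quantity in Eqn.~\ref{corr}.

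The first coordinates of the states are distinct multiples of $2^{-m}$. So $f_2-f_1$ can be interpolated at the states by a sum $f_3$ of disjoint smooth bumps in $x_1$ alone, of width $2^{-m}$ and height $O(2^{-T})$. Then $f=f_2-f_1-f_3$ vanishes on $X_{2^m}$, and
\[
\Pi[f]=2^{-g}+O(2^{-2g}),\qquad\|f\|_\alpha\le C\big(2^{\alpha(m-g)}+2^{\alpha m-T}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t4}]
Since $E_\alpha(X_n)$ is positive and non-increasing in $n$, it suffices to consider $n=2^m$ with $m$ large. Let $B$ be the power of two with $4B/3\le m<8B/3$, and put $g=B/32$ and $T=2g$. Let $b$ be the odd multiple of $g$ with
\[
m-B+g\le2b<m-B+5g,
\]
and let $a=m-b-g$.

The left inequality is the condition $a-B+T\le b$. The right inequality gives $a-b>B-6g\ge T$. Together with $7g\le m-B\le2B-7g$, it also gives $a\ge B$ and $b+g\le B$. Lemma~\ref{fool} now yields $E_\alpha(X_n)\ge c\,n^{-\alpha}2^g$, and $g>3m/256>m/100$.

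If $m=3B/2$ with $B$ a power of two, take instead $a=B$ and $b=T=B/2-g$, where $g=B/(2M)$ and $M\ge4$ is a fixed power of two. The hypotheses of Lemma~\ref{fool} hold. For $M=4$ we have $\min(T,\alpha g)-g\ge g=m/12$. For $\alpha\ge3$, let $M$ be the largest power of two not exceeding $\alpha+1$. Then $T\le\alpha g$ and $2M\ge\alpha+2$, so that
\[
\min(T,\alpha g)-g=\frac m3\Big(1-\frac2M\Big)\ge m\,\frac{\alpha-2}{3\alpha+6}.\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Allouche, J.-P. and Shallit, J. (2003). \emph{Automatic Sequences}. Cambridge University Press.
\item Briol, F.-X., Oates, C. J., Girolami, M., Osborne, M. A. and Sejdinovic, D. (2019). Probabilistic integration: A role in statistical computation? \emph{Statist. Sci.} 34, 1--22. arXiv:1512.00933.
\item Byrenheid, G., K\"ammerer, L., Ullrich, T. and Volkmer, T. (2017). Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. \emph{Numer. Math.} 136, 993--1034.
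\item Dick, J. (2008). Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. \emph{SIAM J. Numer. Anal.} 46, 1519--1553.
\item Dick, J. and Pillichshammer, F. (2010). \emph{Digital Nets and Sequences}. Cambridge University Press.
\item Goda, T. (2024). The Sobol' sequence is not quasi-uniform in dimension 2. \emph{Proc. Amer. Math. Soc.} 152, 3209--3213.
\item Goda, T., Suzuki, K. and Yoshiki, T. (2019). Lattice rules in non-periodic subspaces of Sobolev spaces. \emph{Numer. Math.} 141, 399--427.
\item Griebel, M. (2023). On quadratures with optimal weights for spaces with bounded mixed derivatives. Talk abstract, Foundations of Computational Mathematics conference.
\item Jetter, K., St\"ockler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.} 68, 733--747.
\item Kaarnioja, V., Klebanov, I., Schillings, C. and Suzuki, Y. (2025). Lattice rules meet kernel cubature. arXiv:2501.09500.
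\item Krieg, D. and Ullrich, M. (2021). Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.} 21, 1141--1151.
\item Mahsereci, M. and Karvonen, T. (2026). Bayesian quadrature. arXiv:2602.16218.
\item Niederreiter, H. (1992). \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM.
\item Oates, C. J. and Girolami, M. (2016). Control functionals for quasi-Monte Carlo integration. \emph{AISTATS}. arXiv:1501.03379.
\item Oettershagen, J. (2017). \emph{Construction of Optimal Cubature Algorithms with Applications to Econometrics and Uncertainty Quantification}. PhD thesis, University of Bonn.
\item Seeley, R. T. (1964). Extension of $C^\infty$ functions defined in a half space. \emph{Proc. Amer. Math. Soc.} 15, 625--626.
\item Sobol', I. M. (1967). On the distribution of points in a cube and the approximate evaluation of integrals. \emph{USSR Comput. Math. Math. Phys.} 7(4), 86--112.
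\item Temlyakov, V. N. (2019). Sampling discretization error of integral norms for function classes. \emph{J. Complexity} 54, 101408.
\item Tezuka, S. (1995). \emph{Uniform Random Numbers: Theory and Practice}. Kluwer.
\end{list}

\end{document}
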